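\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\bf The Global Mean Field Need Not Be Predictable:\\ Sharp Lower Bounds for Adversarial Linear-Quadratic\\ Games over Multigraphs}
\author{Claude}
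\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zaman, Bhatt and Ba\c{s}ar found a deterministic mean-field equilibrium for a linear-quadratic consensus game between an adversary and agents on a multigraph. They asked how its accuracy depends on the population size $N$ and the neighborhood size $m$. We show that a large population need not make it accurate. In an explicit example satisfying their hypothesis, if each agent sees at most $k$ states and $N/k$ is large, then every state-feedback $\eps$-Nash equilibrium has $\eps+\Var(\text{global mean})\ge c/k$. An exact equilibrium with a randomizing adversary attains this order. We then find the exact threshold for this effect in the general model, assuming nondegenerate noise, disturbance-feedback policies and a feasibility condition implied by their hypothesis. Beyond the threshold, if agents observe their neighborhoods, the global mean of every asymptotic Nash equilibrium converges to the same nonconstant Gaussian vector. Its covariance is $1/m$ times a matrix given by a convex program, and the smallest limiting Nash gap with a deterministic adversary has order $1/m$. If agents observe only themselves, as in the original $N$-agent game, that gap stays bounded away from zero even when $m$ grows.
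\end{abstract}

\section{Introduction}

Mean-field games (MFGs) \cite{hmc,ll} replace a large population by its aggregate. When all noise is idiosyncratic, one expects the aggregate to be deterministic, so that agents can compute it in advance and need not measure it.

Zaman, Bhatt and Ba\c{s}ar \cite{zbb} apply this idea to agents who seek consensus both with a small neighborhood and with the whole population, while an adversary applies one common input to all of them. Under a Riccati condition they obtain a mean-field equilibrium (MFE) in which the adversary's input and the global mean field (MF) can be precomputed. They leave open whether the MFE is an approximate Nash equilibrium of the $N$-agent game, and how the error depends on $N$ and on the neighborhood size.

We show that the answer depends on a second condition. When it fails, the adversary randomizes on the scale at which agents cannot tell its input from their own noise. That scale is set by how much each agent observes, and it does not shrink with $N$.

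\subsection{Motivating example}

Suppose that a person's opinion tomorrow is today's media exposure plus a costly correction, and that disagreeing with the average opinion has weight $q$. If the average is known in advance, any unexpected exposure is attributed to chance, and the person cancels a fraction $q/(1+q)$ of it. Now let a media outlet give everybody the same unexpected exposure $v$, at cost $sv^2$. This creates no disagreement, but everybody spends $(qv/(1+q))^2$ to correct it. For $\sqrt s<q/(1+q)$ the outlet's gain is unbounded. The Riccati condition of \cite{zbb} holds here for every $s>0$, because it treats the corrections as fixed.

This observation rules out one policy only. Agents could use nonlinear policies that notice large inputs and stop reacting to them, and the adversary could react to the agents. The lower bounds below allow for such behavior.

\subsection{Main results \& organization}

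\begin{enumerate}
\item For the example above with $\sqrt s<q/(1+q)$, we prove $\eps+\Var(\text{global MF})\ge c/k$ once $N/k$ is large. This holds for all measurable state-feedback policies and all observation sets of size at most $k$, overlapping or not. An exact equilibrium shows that the order $1/k$ is optimal (Theorem~\ref{th:ex}).

\item For the general model under disturbance feedback and Assumption~\ref{as}, we construct asymptotic equilibria with a Gaussian adversary. Its covariance is nonzero exactly when an explicit matrix $M(K^0)$ has a negative eigenvalue. \emph{Every} asymptotic equilibrium has the same limit law if agents observe their neighborhoods. This also holds if they observe only themselves and either $m\to\infty$ or there is no local cost (Theorem~\ref{th:lim}).

\item Under the same assumption and policy class, a deterministic adversary is compatible with a vanishing Nash gap if and only if $M(K^0)\ge0$. Otherwise the best limiting gap has order $1/m$ when agents observe their neighborhoods. It is positive, even for $m\to\infty$, in the $N$-agent game of \cite{zbb} (Theorem~\ref{th:det}).
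\end{enumerate}

\subsection{Related literature}

Approximate equilibria for robust linear-quadratic MFGs were constructed in \cite{mb,hh}, and for entropy-penalized uncertainty in \cite{dl}. In \cite{mb,hh} each agent evaluates its own worst case, whereas here one adversary is a player and maximizes the average cost. For flocking games on graphs without an adversary, \cite{ls} bounds the Nash gap in terms of the degrees. The closest negative result we know is due to Wang \cite{wang}, who gives a finite-state robust game in which the MFE policy is not approximately Nash. That result concerns one profile, while ours bound all profiles and identify the limit that replaces the MFE. Random mean fields without common noise also occur as weak equilibria in \cite{lacker}, and in \cite{liang} under model uncertainty with an observed population distribution.

Several ingredients of our proofs are classical. Ba\c{s}ar and Mintz \cite{bm} found a Gaussian least favorable prior for static estimation with a loss that is quadratic in both the error and the unknown mean. This is the closest precursor of our adversary. Saddle points with linear control and Gaussian noise appear in \cite{tikk}. Our convex program is a finite-horizon mixed $H_2/H_\infty$ problem, see \cite{kr}. Treating a quadratic Bayesian game as a team goes back to \cite{radner,ui}. Lemma~\ref{le:gauss} is a causal analogue of the fact that a linear posterior mean forces a Gaussian prior \cite{dy}, and Lemma~\ref{le:cont} is an instance of Le Cam's contiguity.

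Section~\ref{sec:form} sets up the game and Section~\ref{sec:res} states the results. Section~\ref{sec:conc} concludes, and the appendix contains all proofs.

\section{Problem Formulation}\label{sec:form}

\subsection{Adversarial LQ game over multigraphs}

We use the model of \cite{zbb}. There are $N\ge2$ agents, partitioned into neighborhoods $\Ns(i)$ of size $m$, with
\[
Z^i_{t+1}=AZ^i_t+BU^i_t+CV_t+W^i_t,\qquad t=0,\dots,T-1 .
\]
The Gaussian vectors $Z^i_0\sim\Gs(\mu_0,\Sigma_0)$ and $W^i_t\sim\Gs(0,\Sigma_w)$ are independent. The global MF $\bar Z_t$ is the average of all states, and the local MF $Y^i_t$ is the average over $\Ns(i)$. A signal without a time index is stacked over time, and a weight without a time index is block diagonal. With $|x|_P^2=x^\top Px$, agent $i$ minimizes
\[
J^i=\E\big[\,|Z^i|_Q^2+|Z^i-\bar Z|_{\bar Q}^2+|Z^i-Y^i|_{\tilde Q}^2+|U^i|_R^2-|V|_S^2\,\big],
\]
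where $Q_t,\bar Q_t,\tilde Q_t\ge0$ and $R_t,S_t>0$. The adversary maximizes $\J=\frac1N\sum_iJ^i$.

Agent $i$ has an observation set $O(i)\ni i$, and the adversary may use a private random seed. We consider two classes of Borel policies.

\emph{State feedback.} The control $U^i_t$ is a function of $(Z^j_\tau)_{j\in O(i),\,\tau\le t}$. The input $V_t$ is a function of the seed and of all states up to time $t$. The $N$-agent game of \cite{zbb} is the case $O(i)=\{i\}$ with no seed.

\emph{Disturbance feedback.} Put $D^j_0=Z^j_0$ and $D^j_{t+1}=Z^j_{t+1}-AZ^j_t-BU^j_t=CV_t+W^j_t$. The control $U^i_t$ is a function of $(D^j_\tau)_{j\in O(i),\,\tau\le t}$. The input $V_t$ is a function of the seed, all initial states and all $W^j_\tau$ with $\tau<t$.

\begin{definition}
A profile $(\pi,V)$ of agent and adversary policies is an \emph{$\eps$-Nash equilibrium} if all controls are square integrable and no player gains more than $\eps$ by a unilateral deviation under which $V$ remains square integrable. An \emph{asymptotic equilibrium} is a sequence of $\eps_N$-Nash equilibria with $N\to\infty$ and $\eps_N\to0$.
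\end{definition}

\begin{remark}\label{re:same}
Under disturbance feedback nobody reacts to an agent's deviation, which matches the exogenous local MF assumed in \cite{zbb}. Agents do react to the adversary, since they see only $CV_t+W^j_t$. If $O(i)=\{i\}$, each player can recursively convert one kind of observation into the other. Hence the two classes then have the same $\eps$-Nash equilibria in which $V$ is a fixed deterministic sequence.
\end{remark}

\subsection{The mean-field equilibrium}

Let $\xi^i=(Z^i_0-\mu_0,W^i_0,\dots,W^i_{T-1})$, with covariance $\Sigma=\diag(\Sigma_0,\Sigma_w,\dots,\Sigma_w)$. Then
\[
D^i=\mu+\bC V+\xi^i,\qquad Z^i=\bA D^i+\bB U^i .
\]
Here $\mu=(\mu_0,0,\dots,0)$ and $\bC v=(0,Cv_0,\dots,Cv_{T-1})$. The nonzero blocks of $\bA,\bB$ are $\bA_{t\tau}=A^{t-\tau}$ for $\tau\le t$ and $\bB_{t\tau}=A^{t-1-\tau}B$ for $\tau<t$. The forward--backward equations behind \cite[Theorem 3]{zbb} say that the mean control $u^*$ and the adversary's input $v^*$ form a stationary point of
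\[
f(u,v)=|\bA(\mu+\bC v)+\bB u|_Q^2+|u|_R^2-|v|_S^2 .
\]
The equilibrium global MF is $z^*=\bA(\mu+\bC v^*)+\bB u^*$. The hypothesis of \cite{zbb} is
\begin{equation}\label{eq:ric}
\hat S_t:=S_t-C^\top\hat P_{t+1}C>0,\qquad
\hat P_t=Q_t+A^\top\big(\hat P_{t+1}+\hat P_{t+1}C\hat S_t^{-1}C^\top\hat P_{t+1}\big)A,\qquad \hat P_T=Q_T .
\end{equation}

Let $\Ks$ be the space of causal matrices $K$ from disturbances to controls, meaning $K_{t\tau}=0$ for $\tau>t$. Define
\[
F_K=\bA+\bB K,\qquad M(K)=S-\bC^\top\big(F_K^\top QF_K+K^\top RK\big)\bC .
\]
If agents respond to a common input through $K$, the quadratic part of the adversary's payoff is $-v^\top M(K)v$.

\begin{assumption}\label{as}
$\Sigma_0>0$, $\Sigma_w>0$, and $M(K^+)>0$ for some $K^+\in\Ks$.
\end{assumption}

Under \eqref{eq:ric} one can take $K^+=0$. Indeed, with $x=\bA\bC v$, completing squares gives
\[
v^\top M(0)v=\sum_t\big|v_t-\hat S_t^{-1}C^\top\hat P_{t+1}Ax_t\big|^2_{\hat S_t},
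\]
which vanishes only for $v=0$. Under Assumption~\ref{as}, $f(u+K^+\bC v,v)$ is strictly convex in $u$ and strictly concave in $v$. So $(u^*,v^*)$ exists and is unique.

\section{Equilibrium Characterization}\label{sec:res}

\subsection{A lower bound under state feedback}

We first make the motivating example precise. The state $Z^i_t=(x^i_t,y^i_t)$ consists of exposure and opinion, and
\begin{equation}\label{eq:ex}
\begin{gathered}
x^i_{t+1}=V_t+w^i_t,\qquad y^i_{t+1}=x^i_t+U^i_t+\tilde w^i_t,\\
Q_t=\tilde Q_t=0,\qquad \bar Q_t=\diag(0,q),\qquad R_t=1,\qquad S_t=s .
\end{gathered}
\end{equation}
We take $q,s>0$, $T\ge2$, $\Sigma_w=I$, $\mu_0=0$ and $\Sigma_0=\sigma_0^2I$ with $\sigma_0\ge0$. Then $\hat P_t=0$, so \eqref{eq:ric} holds, and $v^*=0$, $z^*=0$. Write $\alpha=1-1/N$ and $\kappa=\alpha q/(1+\alpha q)$.

\begin{theorem}\label{th:ex}
Consider the game \eqref{eq:ex} under state feedback.

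(a) If $|O(i)|\le k\le N$ for all $i$, then every $\eps$-Nash equilibrium satisfies
\[
3\Var(\bar x_{T-1})+(3+2q)\,\eps\ \ge\ \frac1k\Big[\Big(1-\frac kN\Big)\kappa-\sqrt s\Big]_+^2 .
\]

(b) Let $O(i)=\Ns(i)$ and $k=m$. Put $\beta=\alpha q(1-k/N)$ and $\gamma_0=\beta/(1+\beta)$. If $\sqrt s\le\gamma_0$, there is an exact Nash equilibrium with linear agent policies in which $V_{T-1}=0$ and $V_0,\dots,V_{T-2}$ are independent $\Gs(0,\theta)$, where
\[
\theta=\frac{1+\beta}{k}\Big(\frac{\gamma_0}{\sqrt s}-1\Big).
\]
In this equilibrium $\Var(\bar x_{T-1})=\theta+1/N$.
\end{theorem}

As $N/k\to\infty$, the thresholds in both parts tend to $\sqrt s=q/(1+q)$. For instance, let $q=1$ and $s=1/16$. Part (a) gives $3\Var(\bar x_{T-1})+5\eps\ge(1-o(1))/(16k)$, and part (b) has $\eps=0$ and variance $(2+o(1))/k$.

If in addition $T=2$, $\sigma_0=0$ and there is no seed, then $V_0$ is deterministic and $\Var(\bar x_1)=1/N$. This instance of the game of \cite{zbb} therefore has \emph{no} $\eps$-Nash equilibrium for any fixed $\eps<1/80$ and large $N$.

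\subsection{The limit of the global MF}

We return to the general model and use disturbance feedback, with one of two information patterns:
\begin{itemize}
\item[(L)] \emph{Local}: $O(i)=\Ns(i)$ and $k=m$ is fixed.
\item[(O)] \emph{Own history}: $O(i)=\{i\}$ and $k=1$. Here $m$ is fixed or tends to infinity with $N$.
\end{itemize}
Let $m_\infty=\lim m\le\infty$ and $\hat Q=Q+\bar Q+(1-k/m_\infty)^2\tilde Q$. For a weight $P\ge0$, let $K_P$ be the minimizer over $\Ks$ of the strongly convex function
\[
h_P(K)=\tr\big[(F_K^\top PF_K+K^\top RK)\Sigma\big].
\]
Set $h=h_{\hat Q}$ and $K^0=K_{\hat Q}$. Thus $K^0$ is the ordinary LQ regulator for the weights $(\hat Q_t,R_t)$, written as a map from disturbances to controls. It describes how agents respond when they believe the global MF to be deterministic.

Consider the convex program
\begin{equation}\label{eq:prog}
\min\{h(K):K\in\Ks,\ M(K)\ge0\}.
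\end{equation}
Assumption~\ref{as} is Slater's condition. Hence there are a unique solution $K^*$ and a multiplier $\Theta\ge0$ such that $M(K^*)\Theta=0$ and $K^*$ minimizes $h(K)-\tr(\Theta M(K))$ over $\Ks$. Put $\Lambda=F_{K^*}\bC\,\Theta\,\bC^\top F_{K^*}^\top$.

\begin{theorem}\label{th:lim}
Let Assumption~\ref{as} hold, and use disturbance feedback with pattern (L) or (O).

(a) The multiplier $\Theta$ is unique. If $M(K^0)\ge0$, then $\Theta=0$. Otherwise $\Theta\ne0$ and $\Lambda\ne0$.

(b) There is an asymptotic equilibrium with affine agent policies in which $V\sim\Gs(v^*,\Theta/k)$ is drawn from the seed. It has $\eps_N=O(N^{-1/2})$ for fixed $m$, and $\eps_N=O(N^{-1/2}+m^{-2})$ for $m\to\infty$.

(c) Suppose that the pattern is (L), or $m\to\infty$, or $\tilde Q=0$. Then in every asymptotic equilibrium
\[
V\Rightarrow\Gs(v^*,\Theta/k),\qquad \bar Z\Rightarrow\Gs(z^*,\Lambda/k).
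\]
In particular $\liminf_N\E|\bar Z-\E\bar Z|^2\ge\tr\Lambda/k$, and the equilibrium in (b) attains this bound.
\end{theorem}

Part (c) assumes no symmetry, linearity or continuity of the policies. It says that the MFE gives the center of the limit law correctly, but misses its spread whenever $M(K^0)$ has a negative eigenvalue. Under (L), $\Lambda$ does not depend on $m$, so the limiting variance is exactly proportional to $1/m$.

Condition \eqref{eq:ric} tests $M(0)$, whereas the threshold is set by $M(K^0)$. In \eqref{eq:ex} with $\sigma_0>0$, the regulator is $U_t=-qx_t/(1+q)$, and $M(K^0)$ has the eigenvalue $s-q^2/(1+q)^2$. Both a negative eigenvalue and \eqref{eq:ric} survive small changes of the data. So the effect occurs on an open set of models satisfying \eqref{eq:ric}, including models with all weights positive definite.

\subsection{The Nash gap of a precomputed adversary}

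Let $\eps_N^{\det}$ be the infimum of those $\eps$ for which some $\eps$-Nash equilibrium has a deterministic sequence $V$. The agents' policies are unrestricted, so $\eps_N^{\det}$ bounds from below the gap of every profile that uses $v^*$.

\begin{theorem}\label{th:det}
Let Assumption~\ref{as} hold, and use disturbance feedback with pattern (L) or (O).

(a) If $M(K^0)\ge0$, then $\eps_N^{\det}\to0$, and one can take $V=v^*$.

(b) Otherwise $\liminf_N\eps_N^{\det}>0$. Under (L), there are then $c_1,c_2>0$ independent of $m$ such that
\[
\frac{c_1}{m}\le\liminf_{N\to\infty}\eps_N^{\det}\le\limsup_{N\to\infty}\eps_N^{\det}\le\frac{c_2}{m}\qquad\text{for all }m\ge1 .
\]
\end{theorem}

By Remark~\ref{re:same}, the statement for (O) applies to the $N$-agent game of \cite{zbb} as originally posed. Under Assumption~\ref{as}, it decides exactly when the MFE input $v^*$ can be part of an asymptotic equilibrium of that game.

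\section{Conclusion}\label{sec:conc}

Agents who trust a precomputed consensus respond to a common input as if it were private noise. If this response costs them more than the input costs the adversary, enlarging the population cannot repair the deterministic MFE. In the settings above, the remaining error is inversely proportional to the number of agents that each agent observes.

Two cases remain open. Under state feedback with reacting neighbors or a reacting adversary, our lower bound is proved only for the example \eqref{eq:ex}. Under (O) with fixed $m>1$ and $\tilde Q\ne0$, we construct the Gaussian equilibrium and prove Theorem~\ref{th:det}, but we do not prove that the limit law is unique.

\section*{Appendix}

For families $X=(X^i)_{i\le N}$ of random vectors, write $\langle X,X'\rangle=\frac1N\sum_i\E[X^i\cdot X'^i]$, $\|X\|^2=\langle X,X\rangle$ and $\|X\|_P^2=\langle X,PX\rangle$. The population average is $\bar X$, and $X^\Ns$ is the family of neighborhood averages.

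\begin{proof}[Proof of Theorem~\ref{th:ex}]
(a) Write $u^i=U^i_{T-1}$, $w^i=w^i_{T-2}$, $x^i=x^i_{T-1}=V_{T-2}+w^i$ and $\sigma^2=\Var(\bar x)$. Since $\bar w$ is independent of $V_{T-2}$, we have $\sigma^2\ge1/N$. The average cost is
\[
\J=c_0+\|u\|^2+q\|w+u-\bar w-\bar u\|^2-s\,\E V_{T-2}^2-s\,\E V_{T-1}^2,
\]
where $c_0$ is unaffected by the choice of $V_{T-2}$, $V_{T-1}$ and $u$. Put $e=u+\kappa(w-\bar w)=u+\kappa(x-\bar x)$. Completing the square gives
\begin{equation}\label{eq:psi}
\Psi(u):=\|u\|^2+\alpha q\|w+u-\bar w-\bar u\|^2=\alpha\kappa+\|e\|^2+\alpha q\|e-\bar e\|^2 .
\end{equation}

We first bound the equilibrium cost from above. Let $g^i$ be the conditional expectation of $u^i+\alpha q(w^i+u^i-\bar w-\bar u)$ given the information of agent $i$ at time $T-1$. Nobody can react to a last-stage deviation. So adding $\delta$ to $u^i$ changes $J^i$ by $2\E[g^i\delta]+(1+\alpha^2q)\E\delta^2$, and optimizing over $\delta$ shows that $\E(g^i)^2\le(1+q)\eps$. Hence all feasible last-stage controls $u'$ satisfy
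\[
\Psi(u')\ge\Psi(u)+2\langle g,u'-u\rangle+\|u'-u\|^2\ge\Psi(u)-(1+q)\eps .
\]
Take $u'^i=-\kappa(x^i-\E\bar x)$. The corresponding $e$ equals $-\kappa(\bar x-\E\bar x)$ for every agent, so $\Psi(u')=\alpha\kappa+\kappa^2\sigma^2$. As $\alpha\ge1/2$,
\begin{equation}\label{eq:up}
\J-c_0\le\Psi(u)/\alpha\le\kappa+2\sigma^2+2(1+q)\eps .
\end{equation}

Now let the adversary replace $V_{T-1}$ by $0$ and $V_{T-2}$ by an independent $\Gs(0,\vartheta)$ variable. This is an average of deviations to constants, so it gains at most $\eps$ even if seeds are forbidden. Enlarge $O(i)$ to exactly $k$ agents. The only observations of agent $i$ that are not independent of $(V_{T-2},w)$ are the $k$ values $V_{T-2}+w^j$. So $V_{T-2}$ has conditional variance $\vartheta/(1+k\vartheta)$. The average $\bar x$ is the sum of a known term, $(1-k/N)V_{T-2}$ and independent noise, while $u^i+\kappa x^i$ is known. With $a=(1-k/N)\kappa$ we get $\E(e^i)^2\ge a^2\vartheta/(1+k\vartheta)$. By \eqref{eq:psi}, the deviation yields
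\[
\J-c_0\ge\alpha\kappa+\frac{a^2\vartheta}{1+k\vartheta}-s\vartheta .
\]
If $a>\sqrt s$, choose $1+k\vartheta=a/\sqrt s$. The right side becomes $\alpha\kappa+(a-\sqrt s)^2/k$. Comparing with \eqref{eq:up} and using $\kappa-\alpha\kappa\le1/N\le\sigma^2$ proves (a).

(b) Put $\gamma_t=\sqrt s$ for $t\ge1$, and let $U_t=-\kappa(x_t-x_t^\Ns)-\gamma_tx_t^\Ns$. Under any adversary policy, $U^i_{t+1}$ equals $-\sqrt s\,V_t$ plus a linear function of $w_t$, which is independent of $V_t$. Differences of opinions do not depend on $V$. Thus $\J$ is a constant minus $s\,\E V_{T-1}^2$, and the stated adversary policy is optimal.

The agents' policies use only exposures, which no agent can influence. So each agent faces a separate convex problem at each time $t$. Its optimality condition is that
\[
U^i_t+\alpha q(x^i_t+U^i_t-\bar x_t-\bar U_t)=-\gamma_tx^{\Ns,i}_t+\alpha q(1-\gamma_t)(x^{\Ns,i}_t-\bar x_t)
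\]
has conditional mean zero. The equality uses $\alpha q(1-\kappa)=\kappa$. This centered Gaussian variable is uncorrelated with differences of exposures inside $\Ns(i)$, with current opinions and with earlier states. Its covariance with $x^{\Ns,i}_t$ is $[\beta(1-\sqrt s)-\sqrt s(1+k\theta)]/k$ for $t\ge1$, and $\sigma_0^2[\beta(1-\gamma_0)-\gamma_0]/k$ for $t=0$. Both vanish, so the variable is independent of the agent's information.
\end{proof}

\subsection*{Preliminaries for Theorems~\ref{th:lim} and \ref{th:det}}

Constants $c$ do not depend on $N$ or $m$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $k$ fixed. Let $r=\lambda_{\min}(R)$ and $\eta=1/N+|1/m-1/m_\infty|$.

Subtract $u^*,v^*,z^*$ from $U^i,V,Z^i$. By stationarity of $(u^*,v^*)$, each $J^i$ becomes the cost for $\mu_0=0$ plus the constant $f(u^*,v^*)$. We therefore assume that $\mu_0$, $u^*$, $v^*$ and $z^*$ are zero.

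\smallskip\noindent\emph{A potential.} Define
\[
\Phi=\J-\tfrac1N\|Z-\bar Z\|^2_{\bar Q}-\tfrac1m\|Z-Y\|^2_{\tilde Q},
\]
\[
G^i=RU^i+\bB^\top\big[QZ^i+(1-\tfrac1N)\bar Q(Z^i-\bar Z)+(1-\tfrac1m)\tilde Q(Z^i-Y^i)\big].
\]
Let $g^i_t$ be the conditional expectation of $G^i_t$ given the information of agent $i$ at time $t$. For fixed $V$, this information does not depend on the agents' policies. If passing from $\pi$ to $\pi'$ changes the controls by $e$, then
\begin{gather}
\Phi(\pi',V)=\Phi(\pi,V)+2\langle g,e\rangle+H(e),\label{eq:exp}\\
H(e)=\|e\|_R^2+\|\bB e\|_Q^2+(1-\tfrac1N)\|\bB(e-\bar e)\|_{\bar Q}^2+(1-\tfrac1m)\|\bB(e-e^\Ns)\|_{\tilde Q}^2 .\nonumber
\end{gather}
If only agent $i$ deviates, $J^i$ changes by $2\E[g^i\cdot e^i]$ plus a term between $r\E|e^i|^2$ and $c\,\E|e^i|^2$. Its largest gain thus lies between $\E|g^i|^2/c$ and $\E|g^i|^2/r$. In an $\eps$-Nash equilibrium it follows that
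\begin{equation}\label{eq:nash}
\|g\|^2\le c\eps,\qquad \Phi(\pi,V)\le\Phi(\pi',V)+c\eps\quad\text{for all }\pi' .
\end{equation}

\smallskip\noindent\emph{Cells.} Call the sets $O(i)$ cells. Let $X^c$ be the family of cell averages and $X^w=X-X^c$, so that $X^w=0$ under (O). Note that $D^w=\xi^w$. By orthogonality, $\J=\J^c+\J^w$ and $\Phi=\Phi^c+\Phi^w$, where the $c$-parts involve only $(U^c,V)$. The $w$-parts equal $\|Z^w\|_P^2+\|U^w\|_R^2$, with
\[
P=P_\J:=Q+\bar Q+\tilde Q\quad\text{and}\quad P=P_\Phi:=Q+(1-\tfrac1N)\bar Q+(1-\tfrac1m)\tilde Q,
\]
respectively. Optimality of $K_P$ says that the blocks $(t,\tau)$, $\tau\le t$, of $RK_P+\bB^\top PF_{K_P}$ vanish. Also $\xi_\tau$ is independent of all controls up to time $t<\tau$. Hence, for every profile,
\begin{equation}\label{eq:lqr}
\|Z^w\|_P^2+\|U^w\|_R^2=(1-\tfrac1k)h_P(K_P)+\|U^w-K_P\xi^w\|^2_{R+\bB^\top P\bB}.
\end{equation}
Put $K^w=K_{P_\Phi}$. Members of a cell share their information, so $U^c$ and $U^w$ can be changed separately. In an $\eps$-Nash equilibrium, \eqref{eq:nash} and \eqref{eq:lqr} give
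\begin{equation}\label{eq:split}
\|U^w-K^wD^w\|^2\le c\eps,\qquad \Phi^c(\pi,V)\le\Phi^c(\pi',V)+c\eps\quad\text{for all }\pi' .
\end{equation}

\smallskip\noindent\emph{Linear profiles.} Let $\pi[K]$ be the profile $U=KD^c+K^wD^w$, and put $\pi^*=\pi[K^*]$. Under $\pi[K]$, differences between agents do not involve $V$. For $K$ in a bounded set, direct expansion gives
\begin{equation}\label{eq:val}
\Phi^c(\pi[K],V)=h(K)/k-\E[V^\top M(K)V]+2\E[V^\top b_K\bar\xi]+O(\eta),
\end{equation}
where $b_K=\bC^\top(F_K^\top QF_K+K^\top RK)$. Neither the $O(\eta)$ term nor $\J-\Phi^c$ depends on $V$. For this profile $g^w=0$, and
\begin{equation}\label{eq:grad}
G^c=\Gamma_0(K)D^c+\bB^\top\big[(1-\tfrac1N)\bar QF_K(\xi^c-\bar\xi)+(1-\tfrac1m)\tilde QF_K(\xi^c-\xi^\Ns)\big],
\end{equation}
where $\Gamma_0(K)=RK+\bB^\top QF_K$. Put also $\Gamma_1(K)=RK+\bB^\top\hat QF_K$. Suppose $V$ is independent of the noises. Conditioning on $V$ and the noises of the cell replaces $\bar\xi$ by $(k/N)\xi^c$ and $\xi^\Ns$ by $(k/m)\xi^c$. Therefore, in $L^2$,
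\begin{equation}\label{eq:g}
g^i_t=\E\big[\big(\Gamma_0(K)\bC V+\Gamma_1(K)\xi^{c,i}\big)_t\,\big|\,D^j_\tau:\ j\in O(i),\ \tau\le t\big]+O(\eta).
\end{equation}

Write $\Gamma_0,\Gamma_1$ for the values at $K^*$, and fix any multiplier $\Theta$. Stationarity in \eqref{eq:prog} reads
\begin{equation}\label{eq:kkt}
\big[\Gamma_0\bC\Theta\bC^\top+\Gamma_1\Sigma\big]_{t\tau}=0\qquad(\tau\le t).
\end{equation}
Let $V^G\sim\Gs(0,\Theta/k)$ be independent of the noises. By \eqref{eq:kkt}, $(\Gamma_0\bC V^G+\Gamma_1\xi^c)_t$ is uncorrelated with $D^c_\tau$ for $\tau\le t$. It is also uncorrelated with $\xi^w$. All these variables are centered and jointly Gaussian, so \eqref{eq:g} gives $\|g\|=O(\eta)$ at $(\pi^*,V^G)$. Now use \eqref{eq:exp}, \eqref{eq:val} and $M(K^*)\Theta=0$. For every $\pi$, with the norm evaluated under $V^G$,
\begin{equation}\label{eq:low}
\Phi^c(\pi,V^G)\ge h(K^*)/k+\tfrac r2\|U^c-K^*D^c\|^2-o(1).
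\end{equation}

\begin{lemma}\label{le:bd}
Every $\eps$-Nash equilibrium with $\eps\le1$ has $\|V\|+\|U\|+\|Z\|\le c$.
\end{lemma}

\begin{proof}
Let $U^+,Z^+$ be generated by $(\pi[K^+],V)$, and put $e=U-U^+$. By \eqref{eq:exp} and \eqref{eq:nash},
\[
\Phi(\pi,V)\le\Phi(\pi[K^+],V)-H(e)+c\|e\|.
\]
We have $Z=Z^++\bB e$, and the differences between the $Z^{+,i}$ are bounded in $L^2$. Moreover $1/N\le1-1/N$, and either $1/m\le1-1/m$ or $e=e^\Ns$. Hence
\[
\J(\pi,V)-\Phi(\pi,V)\le H(e)-r\|e\|^2+c(1+\|e\|).
\]
The deviation $V=0$ shows that $\J(\pi,V)\ge-1$. Adding the two displays and using \eqref{eq:val},
\[
-1\le-\E[V^\top M(K^+)V]-r\|e\|^2+c(1+\|e\|+\|V\|).
\]
Since $M(K^+)>0$, this bounds $V$ and $e$, and hence $U$ and $Z$.
\end{proof}

Let $\iota$ be a uniformly chosen agent, independent of everything else. The next lemma transfers statements about a policy from one adversary to another.

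\begin{lemma}\label{le:cont}
Take a sequence of adversary policies with $\sup_N\E|V|^2<\infty$. Let $\mathbb P_N$ be the law of $(\iota,(D^j)_{j\in O(\iota)})$, and let $\mathbb P^0_N$ be its law for $V=0$. For events $\mathcal A_N$, we have $\mathbb P_N(\mathcal A_N)\to0$ if and only if $\mathbb P^0_N(\mathcal A_N)\to0$.
\end{lemma}

\begin{proof}
For $t\ge1$, let $\nu_t$ be the conditional law of $V_{t-1}$ given $\iota$ and the cell's observations before time $t$. Put $a_t=\int|v|^2d\nu_t$. The noises $\xi_t$ are independent of $V_{t-1}$ and of these observations. So $d\mathbb P_N/d\mathbb P^0_N=\ell_1\cdots\ell_T$, where
\[
\ell_t=\int\exp\Big(\tfrac k2|D^c_t|^2_{\Sigma_w^{-1}}-\tfrac k2|D^c_t-Cv|^2_{\Sigma_w^{-1}}\Big)\,\nu_t(dv).
\]
Using Jensen's inequality for the lower bound,
\[
\exp\big(-ck(|D^c_t|^2+a_t)\big)\le\ell_t\le\exp\big(ck|D^c_t|^2\big).
\]
The vector $D^c$ is tight under both laws. Thus $\ell_1\cdots\ell_T$ is tight under $\mathbb P_N$, and the inequality $\mathbb P_N(\mathcal A)\le\mathbb P_N(\ell_1\cdots\ell_T>\lambda)+\lambda\mathbb P^0_N(\mathcal A)$ gives one implication.

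We prove the other by induction on the last time $t$ on which the events depend. The laws agree for $t=0$. The variable $a_t$ depends only on earlier observations and has bounded mean under $\mathbb P_N$. By the induction hypothesis it is tight under $\mathbb P^0_N$. Then $(\ell_1\cdots\ell_t)^{-1}$ is tight under $\mathbb P^0_N$, and the same inequality applies with the two laws exchanged.
\end{proof}

\begin{lemma}\label{le:gauss}
Let $X$ be an integrable random vector in $\mathcal X=\ker M(K^*)$. Then $X\sim\Gs(0,\Theta/k)$ if and only if
\begin{equation}\label{eq:cf}
\E\big[(\Gamma_0\bC X)_t\,e^{\ii\omega\cdot\bC X}\big]=-\tfrac{\ii}{k}(\Gamma_1\Sigma\omega)_t\,\E e^{\ii\omega\cdot\bC X}
\end{equation}
for all $t\le T-1$ and all $\omega$ with $\omega_\tau=0$ for $\tau>t$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, the right side equals $\frac{\ii}{k}(\Gamma_0\bC\Theta\bC^\top\omega)_t\,\E e^{\ii\omega\cdot\bC X}$. So the Gaussian law satisfies \eqref{eq:cf}.

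For the converse we work in the dual space $\mathcal X^*$. Let $\mathcal E_t$ be spanned by the coordinates of $v\mapsto(\bC v)_\tau$ with $\tau\le t$. Let $\mathcal P_t$ be spanned by those of $v\mapsto(\Gamma_0\bC v)_\tau$ with $\tau\ge t$. Thus $\mathcal E_0=\mathcal P_T=\{0\}$. We claim that
\begin{equation}\label{eq:span}
\mathcal E_{t-1}+\mathcal P_t=\mathcal X^*\qquad(1\le t\le T).
\end{equation}
Suppose that both spaces annihilate $v\in\mathcal X$, and put $d=(K^+-K^*)\bC v$. By causality $d_\tau=0$ for $\tau<t$, while $(\Gamma_0\bC v)_\tau=0$ for $\tau\ge t$. Therefore
\[
v^\top M(K^+)v=v^\top M(K^*)v-2(\Gamma_0\bC v)\cdot d-|d|^2_{R+\bB^\top Q\bB}\le0 .
\]
This forces $v=0$ and proves \eqref{eq:span}.

The range of $\Theta$ lies in $\mathcal X$, so $\Theta$ is a bilinear form on $\mathcal X^*$. Define the $C^1$ function
\[
\rho(\lambda)=e^{\Theta(\lambda,\lambda)/(2k)}\,\E e^{\ii\lambda(X)},\qquad\lambda\in\mathcal X^* .
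\]
By \eqref{eq:cf}, $\partial_p\rho(\lambda)=0$ whenever $\lambda\in\mathcal E_t$ and $p\in\mathcal P_t$. Given $\lambda\in\mathcal E_t$, use \eqref{eq:span} to write $\lambda=\lambda'+p$ with $\lambda'\in\mathcal E_{t-1}$ and $p\in\mathcal P_t$. The segment from $\lambda'$ to $\lambda$ lies in $\mathcal E_t$, so $\rho(\lambda)=\rho(\lambda')$. By induction $\rho=1$ on $\mathcal E_{T-1}$, which is all of $\mathcal X^*$ by \eqref{eq:span} with $t=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lim}]
(a) Lemma~\ref{le:gauss} holds for every multiplier, and \eqref{eq:cf} does not involve $\Theta$. So $\Theta$ is unique. Zero is a multiplier exactly when $K^0$ is feasible. The matrix $F_{K^*}$ is block triangular with identity diagonal. Hence $\Lambda=0$ implies $\bC\Theta\bC^\top=0$. In that case $0=\tr(\Theta M(K^*))=\tr(\Theta S)$, and so $\Theta=0$.

(b) Put $\delta=N^{-1/2}$ and $K^\delta=(1-\delta)K^*+\delta K^+$. Consider $(\pi[K^\delta],V^G)$. Concavity of $M$ gives $M(K^\delta)\ge\delta M(K^+)$. Maximizing pointwise in $V$ shows that the terms of \eqref{eq:val} containing $V$ total at most $c\,\E|\bar\xi|^2/\delta=O(\delta)$, for every adversary policy. For $V^G$ they equal $-\tr(\Theta M(K^\delta))/k=O(\delta)$. So the adversary gains at most $O(\delta)$.

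By \eqref{eq:g} and the bound at $(\pi^*,V^G)$, we have $\|g\|=O(\delta+\eta)$. By symmetry each agent gains at most $\|g\|^2/r$. This gives the stated rates. Finally $\bar Z=F_{K^\delta}(\bC V^G+\bar\xi)$, whose covariance tends to $\Lambda/k$.

(c) Let $(\pi,V)$ be an asymptotic equilibrium.

\emph{Step 1: costs inside cells.} By \eqref{eq:split}, $(U^w-K^wD^w)^\iota\to0$ in $L^2$ under $V$. This vector is a function of $\iota$ and the cell's observations. By Lemmas~\ref{le:bd} and \ref{le:cont}, it tends to zero in probability under $V^G$ as well. The law of $D^{w,\iota}$ depends neither on $N$ nor on the adversary, and $K^w$ converges. Fatou's lemma gives $\J^w(\pi,V^G)\ge\J^w(\pi,V)-o(1)$. Since deviating to $V^G$ gains at most $\eps_N$,
\[
\J^c(\pi,V^G)\le\J^c(\pi,V)+o(1).
\]

\emph{Step 2: the agents' policy.} At $(\pi,V)$,
\[
\J^c-\Phi^c=\tfrac1N\|Z^c-\bar Z\|^2_{\bar Q}+\tfrac1m\|Z^c-Y\|^2_{\tilde Q}\to0
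\]
by Lemma~\ref{le:bd} and the hypothesis of (c). Step 1, \eqref{eq:split} and \eqref{eq:val} now give
\[
\Phi^c(\pi,V^G)\le\J^c(\pi,V^G)\le\Phi^c(\pi^*,V)+o(1)=h(K^*)/k-\E[V^\top M(K^*)V]+o(1).
\]
Compare this with \eqref{eq:low}. It follows that $\E[V^\top M(K^*)V]\to0$, and that $e=U^c-K^*D^c$ tends to zero in $L^2$ under $V^G$. By Lemma~\ref{le:cont}, $e^\iota\to0$ in probability under $V$. It is bounded in $L^2$, so $\E|e^\iota|\to0$. Consequently, at $(\pi,V)$,
\begin{equation}\label{eq:l1}
\bar Z-F_{K^*}\bC V\to0,\qquad G^{c,\iota}-\Gamma_0\bC V-\Gamma_1\xi^{c,\iota}\to0\qquad\text{in }L^1 .
\end{equation}
The second limit uses \eqref{eq:grad}, together with $\xi^\Ns=\xi^c$, or $\xi^\Ns\to0$, or $\tilde Q=0$, according to the case.

\emph{Step 3: the adversary's law.} By Lemma~\ref{le:bd}, $V$ is tight and uniformly integrable. Let $X$ be a subsequential limit in law. Step 2 shows that $X\in\ker M(K^*)$. If $\omega_\tau=0$ for $\tau>t$, then $e^{\ii\omega\cdot D^c}$ is known to the cell at time $t$. Since $\|g\|\to0$, \eqref{eq:l1} gives
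\[
\E\big[(\Gamma_0\bC V+\Gamma_1\xi^{c,\iota})_t\,e^{\ii\omega\cdot\bC V}e^{\ii\omega\cdot\xi^{c,\iota}}\big]\to0 .
\]
Average over $\iota$ first, and put $\chi=e^{-\omega^\top\Sigma\omega/(2k)}$. The noises of the $N/k$ cells are independent. So the averages of $e^{\ii\omega\cdot\xi^c}$ and $\xi^ce^{\ii\omega\cdot\xi^c}$ converge in $L^2$ to $\chi$ and $(\ii/k)\Sigma\omega\,\chi$. Passing to the limit and dividing by $\chi$ gives \eqref{eq:cf}. By Lemma~\ref{le:gauss}, $X\sim\Gs(0,\Theta/k)$.

Thus the whole sequence $V$ converges in law, and so does $\bar Z$ by \eqref{eq:l1}. The last assertion holds because variance is lower semicontinuous under weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Part (a) is Theorem~\ref{th:lim}(b) with $\Theta=0$. For (b), fix $p$ with $p^\top M(K^0)p<0$.

\emph{Positivity.} Suppose that $(\pi,v_N)$ is $\eps_N$-Nash along a subsequence, with $v_N$ deterministic and $\eps_N\to0$. By Lemma~\ref{le:bd} we may assume that $v_N\to v$. The minimizers $u_N$ of $f(\cdot,v_N)$ then converge to some $u$. Let $\pi'$ be the profile
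\[
U'=u_N+K^0(D^c-\bC v_N)+K^wD^w .
\]
At $(\pi',v_N)$, the deterministic part of $G$ vanishes by the choice of $u_N$. The causal blocks of $\Gamma_1(K^0)$ vanish too, so the computation giving \eqref{eq:g} shows that its conditional gradient $g'$ tends to zero. With $e=U-U'$, \eqref{eq:exp} gives $r\|e\|^2\le H(e)=\langle g-g',e\rangle$. Hence $\|e\|\to0$.

Fix $\lambda\in\mathbb R$. By Lemma~\ref{le:cont}, $e^\iota\to0$ in probability also when the adversary plays $v_N+\lambda p$. Drop the consensus terms, and apply Fatou's lemma and Jensen's inequality. This gives
\[
\liminf\J(\pi,v_N+\lambda p)\ge f(u+\lambda K^0\bC p,\ v+\lambda p).
\]
The right side is quadratic in $\lambda$ with leading coefficient $-p^\top M(K^0)p>0$. The left side is at most $\limsup(\J(\pi,v_N)+\eps_N)\le c$. This is a contradiction for large $\lambda$.

\emph{Lower bound under (L).} Here $\hat Q=Q+\bar Q$, so $\Delta=h(K^*)-h(K^0)>0$ does not depend on $m$. Let $(\pi,v)$ be $\eps$-Nash with $v$ deterministic and $\eps\le1$. By \eqref{eq:low},
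\[
\J^c(\pi,V^G)\ge h(K^*)/m-o(1).
\]
Apply \eqref{eq:split} with the comparison control $K^0(D^c-\bC v)+K^+\bC v$. Together with Lemma~\ref{le:bd} and $M(K^+)>0$, it gives
\[
\J^c(\pi,v)\le h(K^0)/m+c\eps+o(1).
\]
The matrix $K_P$ solves a uniformly positive definite linear system whose coefficients are affine in $P$. Hence $|K^w-K_{P_\J}|\le c/m$. Using \eqref{eq:lqr} with $P=P_\J$ under both adversaries, and then \eqref{eq:split},
\[
\J^w(\pi,v)-\J^w(\pi,V^G)\le c(\eps+m^{-2}).
\]
The deviation to $V^G$ gains at most $\eps$. The last three displays therefore give
\[
\eps\ge\Delta/m-c\eps-c/m^2-o(1).
\]
This proves the lower bound for all large $m$. Positivity covers the finitely many remaining values of $m$.

\emph{Upper bound under (L).} Use $(\pi[K^\delta],0)$ with $\delta=N^{-1/2}$. As in the proof of Theorem~\ref{th:lim}(b), the adversary gains at most $O(\delta)$. By \eqref{eq:g}, $\|g\|^2\le c\,\E|\xi^c|^2+o(1)\le c/m+o(1)$. By symmetry each agent gains at most $\|g\|^2/r$.
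\end{proof}

\end{document}
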